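\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}

\title{\LARGE \bf Lower Bounds on the Size of Smooth Reformulations of Equilibrium Constraints with the Accuracy of Gap Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The D-gap reformulation of Lin and Ohtsuka replaces a variational inequality by one semismoothly differentiable inequality, and relaxing it by $s$ causes an error $O(\sqrt{s})$.
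We determine how many inequalities this accuracy requires if the functions must be twice continuously differentiable and no further variables are introduced.
At a point with $r$ biactive complementarity pairs and linearly independent active gradients, at least $2r+1$ are needed, or $2r$ if the functions may depend on $s$ continuously in $C^2$.
Both bounds are attained for $r$ complementarity constraints, the second by the Lin--Fukushima relaxation.
For functions independent of $s$ with Lipschitz Hessians, the bound $2r+1$ persists for every error exponent above $5/11$, whatever the dimension.
For a polyhedral cone with $2n$ facets, where linear independence fails, every multiplier-free $C^2$ description with a square-root error bound needs at least $2^{n-1}$ inequalities.
We apply the bounds to a discretized optimal control problem.
\end{abstract}

\section{Introduction}

\subsection{Background, motivation and related works}\label{sub:background}

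Time discretization turns an optimal control problem with equilibrium constraints (OCPEC) into a nonlinear program with one variational inequality (VI) per stage.
A common way to solve it is to rewrite each VI as finitely many inequalities, relax them by a parameter $s$, and drive $s$ to zero.
Such a reformulation should be small, smooth and accurate.

The classical reformulations start from the Karush--Kuhn--Tucker (KKT) conditions of the VI.
For $r$ complementarity pairs, the Scholtes relaxation \cite{scholtes} has $3r$ inequalities, its aggregated form \cite{nurkanovic} has $2r+1$, and the Lin--Fukushima relaxation \cite{linfuku} has $2r$.
All of these have degree at most two in the paired quantities.
Lin and Ohtsuka \cite{linohtsuka} obtained smaller systems from gap functions \cite{auchmuty, fukushima}, down to a single inequality per VI.
They showed that their constraints are semismoothly differentiable ($SC^1$), which allows a semismooth Newton flow.
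Solvers that assume continuous Hessians need more than this.
In Table I of \cite{linohtsuka}, however, only the larger systems are twice differentiable.
That table raises two questions:
\begin{itemize}
\item Can a better gap function, or any other construction, be twice continuously differentiable at the same size and accuracy?
\item If not, how much size or accuracy must be given up?
\end{itemize}

Studies of relaxation methods mainly concern the stationarity of limit points \cite{hoheisel, inexact}, including recent work on disjunctive \cite{lammel} and gap-based \cite{bai} relaxations.
The closest lower bounds that we know come from real algebraic geometry.
Gr\"otschel and Henk (Proposition 2.1, \cite{gh}) showed that a polynomial description of a pointed $r$-dimensional polyhedron has at least $r$ inequalities, and that their degrees sum to at least the number of facets.
The number $r$ is attained \cite{ab}.
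Applied to one branch of the complementarity set, this gives the lower bound $r$.
Arguments that ignore both degree and accuracy cannot go much further, because $r+1$ polynomial inequalities describe that set exactly.

\subsection{Contribution and outline}

We answer the questions of Subsection \ref{sub:background} at points with $r$ biactive pairs and linearly independent active gradients, for reformulations that introduce no further variables.
\begin{itemize}
\item A $C^2$ reformulation with the square-root error bound of the gap constraints has at least $2r+1$ inequalities, and this is sharp.
The functions need not be polynomial or separable, and they may couple all stages.
If their Hessians are Lipschitz continuous, saving even one inequality lowers the error exponent from $1/2$ to at most $5/11$.
\item For $r$ complementarity constraints and $r+1$ inequalities, the size of the primal gap reformulation, the best exponent is exactly $1/3$ with Lipschitz Hessians and exactly $1/4$ with $C^\infty$ functions.
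\item If the functions may depend on $s$ continuously in $C^2$, square-root accuracy needs $2r$ inequalities.
Hence the Lin--Fukushima relaxation has minimal size in this class.
\end{itemize}
We also show that, without linear independence, multiplier-free $C^2$ reformulations with square-root accuracy can be forced to have exponential size.

Section \ref{sec:prelim} defines the reformulations under study.
Section \ref{sec:fixed} treats functions that do not depend on $s$, and Section \ref{sec:param} treats those that do.
Section \ref{sec:example} applies the bounds to the example of \cite{linohtsuka}, and Section \ref{sec:conclusion} states what remains open.
The longer proofs are in the appendix.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Notation, variational inequalities and gap functions}

Vector inequalities are componentwise, $\one$ is the vector of ones, $e_i$ is a unit vector, and $\dist$ is the Euclidean distance.
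A function is $LC^k$ if it is $C^k$ with locally Lipschitz continuous $k$-th derivatives.
It is $SC^1$ if it is $LC^1$ with a semismooth gradient.
A square matrix is \textit{Metzler} if its off-diagonal entries are nonnegative.

For a nonempty closed convex set $K$, let
\begin{equation*}
\Gamma_K=\{(\lambda,\eta) \mid \lambda\in K,\ (\omega-\lambda)^T\eta\ge0\ \ \forall\omega\in K\}.
\end{equation*}
As in \cite{linohtsuka}, an equilibrium constraint is written as $\eta=F(x,u,\lambda)$ and $(\lambda,\eta)\in\Gamma_K$.
For $K=\R^r_+$ we obtain the cone $\Gamma_r=\{(\lambda,\eta)\mid 0\le\lambda\perp\eta\ge0\}$.
It has empty interior and satisfies
\begin{equation}\label{eq:dist}
\|\min(\lambda,\eta)\|_\infty\le\dist((\lambda,\eta),\Gamma_r)\le\sqrt2\,\|\min(\lambda,\eta)\|_2 .
\end{equation}
For $b>a>0$, the Euclidean primal gap function is
\begin{equation}\label{eq:gap}
\varphi^a(\lambda,\eta)=\max_{\omega\in K}\ \eta^T(\lambda-\omega)-\tfrac a2\|\lambda-\omega\|_2^2 ,
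\end{equation}
and the D-gap function is $\varphi^{ab}=\varphi^a-\varphi^b$.
The maximizer $\omega^a$ is the projection of $\lambda-\eta/a$ onto $K$.
The gradients of both functions are linear expressions in $\lambda,\eta,\omega^a,\omega^b$ (Chapter 10, \cite{fp}).
Hence they are $SC^1$ whenever the projection is semismooth, in particular for polyhedral $K$.

\subsection{Size and order of a reformulation}

Let $S\subseteq E\subseteq\R^d$.
Here $S$ is the closed set to be described, and $E$ is the set defined by the equality constraints that are kept, such as the dynamics.
These equalities are not counted.
If $E$ is not mentioned, it is the whole space.

\begin{definition}\label{def:ref}
Let $U$ be an open neighborhood of $\bar z\in S$, let $c:U\to\R^m$ be continuous, and put $\viol(z)=\max\{0,-c_1(z),\dots,-c_m(z)\}$.
We call $c$ a \textit{reformulation} of $S$ at $\bar z$ of \textit{size} $m$ and \textit{order} $p>0$ if, for some $\kappa>0$,
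\begin{subequations}
\begin{align}
c(z)&\ge0 &&\forall z\in S\cap U,\label{eq:valid}\\
\viol(z)&\ge\kappa\dist(z,S)^p &&\forall z\in E\cap U.\label{eq:eb}
\end{align}
\end{subequations}
The \textit{error exponent} is $1/p$. \hfill\IEEEQEDopen
\end{definition}

Thus $c\ge0$ describes $S$ exactly within $E\cap U$, and the relaxed system $c+s\one\ge0$ has error $O(s^{1/p})$.
Every row is given the tolerance $s$.
Otherwise a single unrelaxed $C^\infty$ row, flat on $S$, would describe any closed set.

\begin{assumption}\label{as:licq}
Near $\bar z$ we have $E\supseteq\{z\mid h(z)=0\}$ and
\begin{equation*}
S=\{z\mid h(z)=0,\ 0\le G(z)\perp H(z)\ge0\},
\end{equation*}
where $h,G,H$ are $C^\infty$.
The gradients of the components of $h,G,H$ that vanish at $\bar z$ are linearly independent there.
Exactly $r\ge1$ pairs are \textit{biactive}, that is, $G_i(\bar z)=H_i(\bar z)=0$. \hfill\IEEEQEDopen
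\end{assumption}

\begin{example}
Let $K=\{\lambda\mid g(\lambda)\ge0\}$ with $g$ concave and $C^\infty$.
Suppose that $g_1,\dots,g_r$ are the constraints active at $\bar\lambda$ and that the linear independence constraint qualification (LICQ) holds there.
Complete them to local coordinates $\chi$ with Jacobian $\nabla\chi$, and put $y=\nabla\chi(\lambda)^{-T}\eta$.
By the KKT conditions, $\Gamma_K$ is given near $(\bar\lambda,0)$ by $y_i=0$ for $i>r$ and $0\le g_i\perp y_i\ge0$ for $i\le r$.
So Assumption \ref{as:licq} holds for $\Gamma_K$.
It also holds at $(\bar\lambda,0,0)$ for the set of triples $(\lambda,\eta,\zeta)$ with $\eta=\nabla g(\lambda)^T\zeta$ and $0\le g(\lambda)\perp\zeta\ge0$.
The bounds below therefore cover both multiplier-free and KKT-based reformulations. \hfill\IEEEQEDopen
\end{example}

\begin{lemma}\label{lem:reduce}
Under Assumption \ref{as:licq}, there are a constant $C$ and a $C^\infty$ map $\Phi$ from a neighborhood of $0\in\R^{2r}$ into $E$ such that $\Phi(0)=\bar z$, $\Phi$ maps points of $\Gamma_r$ into $S$, and $\dist(y,\Gamma_r)\le C\dist(\Phi(y),S)$. \hfill\IEEEQEDopen
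\end{lemma}
\begin{IEEEproof}
Complete the components of $h,G,H$ that vanish at $\bar z$ to local coordinates.
Let $\pi$ collect the $2r$ biactive ones.
Let $\Phi(y)$ be the point with $\pi=y$ whose other coordinates agree with those of $\bar z$.
The inactive components of $G,H$ stay positive, so $\Phi(y)\in S$ for small $y\in\Gamma_r$.
The inequality holds because, near $\bar z$, $\pi$ is Lipschitz continuous and maps $S$ into $\Gamma_r$.
\end{IEEEproof}

Composition with $\Phi$ preserves size, order and smoothness.
It therefore suffices to prove the lower bounds under Assumption \ref{as:licq} for $\Gamma_r$ at the origin.

\section{Proposed bounds on size and accuracy}\label{sec:fixed}

\subsection{Reformulations that attain the bounds}

We first record the orders of some systems built from standard ingredients.
Let $\psi(x,y)=\sqrt{x^2+y^2}-x-y$ be the Fischer--Burmeister function.

\begin{proposition}\label{prop:upper}
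The following statements hold on bounded neighborhoods.
\begin{enumerate}
\item The function $-\varphi^{ab}$ is a reformulation of $\Gamma_K$ of order $2$.
So is $(g,-\varphi^b)$ if $K=\{g\ge0\}$ with $g$ affine.
\item If $K=\{\lambda\mid D\lambda\ge0\}$ is the cone generated by the columns of $W$, then $(D\lambda,\,W^T\eta,\,-\lambda^T\eta)$ is a reformulation of $\Gamma_K$ of order $2$.
For $\Gamma_r$ its size is $2r+1$.
\item The function $-\sum_i|\psi(\lambda_i,\eta_i)|^3$ is an $LC^2$ reformulation of $\Gamma_r$ of order $3$.
\item The map $(\lambda+\eta,\,-\sum_i\lambda_i^2\eta_i^2)$ is a polynomial reformulation of $\Gamma_r$ of size $r+1$ and order $4$. \hfill\IEEEQEDopen
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Condition (\ref{eq:valid}) is immediate in each case.

1) The optimality condition of (\ref{eq:gap}) gives $(\omega^b,\eta+b(\omega^b-\lambda))\in\Gamma_K$.
Hence the distance from $(\lambda,\eta)$ to $\Gamma_K$ is at most $\sqrt{1+b^2}\,\|\omega^b-\lambda\|_2$.
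Inserting $\omega^b$ into the maximum defining $\varphi^a$ gives the known inequality $\varphi^{ab}\ge\frac{b-a}{2}\|\omega^b-\lambda\|_2^2$, which proves the first claim.
If $(g,-\varphi^b)$ has violation $s$, Hoffman's bound lets us move $\lambda$ into $K$ by $O(s)$.
Then $\varphi^b=O(s)$, and strong concavity gives $\varphi^b\ge\frac b2\|\omega^b-\lambda\|_2^2$.

2) Move $\lambda$ into $K$ and $\eta$ into the dual cone $K^*$ by $O(s)$.
Then $\varphi^b\le\lambda^T\eta=O(s)$, and 1) applies.

3) The Hessian of $|\psi|^3$ is locally Lipschitz continuous off the origin and positively homogeneous of degree one, so $|\psi|^3$ is $LC^2$.
The order follows from (\ref{eq:dist}) and the inequality $|\psi(x,y)|\ge(2-\sqrt2)|\min(x,y)|$ \cite{tseng}.

4) If the violation is $\delta^4$, then one of $|\lambda_i|,|\eta_i|$ is at most $\delta$, and $\lambda_i+\eta_i\ge-\delta^4$.
Hence $|\min(\lambda_i,\eta_i)|\le\delta+\delta^4$.
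\end{IEEEproof}

No $LC^1$ reformulation of $\Gamma_r$ at the origin has order below $2$.
Indeed, (\ref{eq:valid}) gives $\nabla c_j(0)\ge0$ whenever $c_j(0)=0$, so $\viol(\tau\one)=O(\tau^2)$.
The D-gap constraint is thus optimal in both size and order among $LC^1$ reformulations.
Only its smoothness could be improved.

\subsection{The cost of continuous second derivatives}

Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:licq} hold, and let $c$ be a reformulation at $\bar z$ of size $m$ and order $p$.
If $c$ is $C^2$ and $p=2$, or if $c$ is $LC^2$ and $p<11/5$, then
\begin{equation*}
m\ge 2r+1 .
\end{equation*}
For $\Gamma_r$, this bound is attained with $p=2$ by polynomials of degree at most two. \hfill\IEEEQEDopen
\end{theorem}
\begin{IEEEproof}
Appendix \ref{app:main} proves the bound, and Proposition \ref{prop:upper} shows that it is attained.
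\end{IEEEproof}

The proof examines the branch $\{\lambda\ge0,\ \eta=0\}$.
At least $r$ constraints are spent on keeping $\lambda$ nonnegative.
The difficulty is to show that $r+1$ others are needed to keep $\eta$ small, since near an interior point of the branch the single constraint $-\|\eta\|_2^2\ge0$ has order $2$.
Second derivatives at the origin tie this branch to the other ones.
They force the relevant quadratic terms in $\eta$ to be nonnegative for $\eta\ge0$, and the mixed terms to form Metzler matrices.
A combination of these matrices that excludes all nearly nonnegative $\eta$ works only for a limited range of $\lambda$.
The Borsuk--Ulam theorem turns this fact into a count.

For smaller systems, the loss of accuracy can be found exactly.

\begin{theorem}\label{th:small}
Let Assumption \ref{as:licq} hold, and let $c$ be a reformulation at $\bar z$ of size $m$ and order $p$.
\begin{enumerate}
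\item If $c$ is $C^\infty$, then $m\ge r+1$.
\item If $c$ is $LC^k$ with $k\in\{2,3\}$ and $m\le r+1$, then $p\ge k+1$. \hfill\IEEEQEDopen
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix \ref{app:small}.
\end{IEEEproof}

By Proposition \ref{prop:upper}, both statements are sharp.
Table \ref{tab:summary} collects the results.

\begin{table}[t]
\centering
\caption{Best error exponent for $\Gamma_r$ at the origin}
\label{tab:summary}
\begin{tabular}{ccc}
\toprule
\textbf{Class} & \textbf{Size} & \textbf{Exponent} $1/p$\\
\midrule
$SC^1$ & $m\ge1$ & $1/2$\\
$C^2$, $LC^2$ or $C^\infty$ & $m\ge2r+1$ & $1/2$\\
$C^2$ & $m\le2r$ & $1/2$ is impossible\\
$LC^2$ & $r+2\le m\le2r$ & between $1/3$ and $5/11$\\
$LC^2$ & $1\le m\le r+1$ & $1/3$\\
$C^\infty$ & $m=r+1$ & $1/4$\\
$C^\infty$ & $m\le r$ & no positive exponent\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Polyhedral cones without constraint regularity}

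The D-gap constraint remains $SC^1$ and of order $2$ for polyhedral sets that violate LICQ.
For such sets its advantage can be exponential.

\begin{theorem}\label{th:cone}
Let $K$ be a pointed polyhedral cone with nonempty interior, $n_f$ facets and $n_e$ extreme rays.
Every $C^k$ reformulation of $\Gamma_K$ at the origin of order $p\le k$ has size at least $\max(n_f,n_e)/k$.
In particular, the least size of a $C^2$ reformulation of order $2$ lies between $\max(n_f,n_e)/2$ and $n_f+n_e+1$. \hfill\IEEEQEDopen
\end{theorem}
\begin{IEEEproof}
We apply the degree count of \cite{gh} to Taylor polynomials.
Recall that $\{0\}\times K^*\subseteq\Gamma_K\subseteq K\times K^*$ and that $K^*$ has $n_e$ facets.
For each $j$ such that the Taylor polynomial of degree $k$ of $c_j(0,\cdot)$ is nonzero, let $q_j$ be its lowest nonzero homogeneous part.
By (\ref{eq:valid}), $q_j\ge0$ on $K^*$.

If all $q_j(\eta)$ are positive, then $\viol(0,\tau\eta)=o(\tau^k)$ as $\tau\downarrow0$, and (\ref{eq:eb}) gives $\eta\in K^*$.
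Since positivity is an open condition, $\prod_jq_j$ vanishes on the boundary of $K^*$.
This nonzero polynomial is therefore divisible by the linear form of every facet, and $km\ge n_e$.
Exchanging $\lambda$ and $\eta$ gives $km\ge n_f$.
The upper bound is Proposition \ref{prop:upper}.
\end{IEEEproof}

\begin{example}
The cone $\{\lambda\in\R^{n+1}\mid|\lambda_i|\le\lambda_0,\ i=1,\dots,n\}$ has $2n$ facets and $2^n$ extreme rays.
One $SC^1$ inequality in $(\lambda,\eta)$ has order $2$, whereas at least $2^{n-1}$ inequalities of class $C^2$ are needed for that order. \hfill\IEEEQEDopen
\end{example}

\section{Reformulations that depend on the relaxation parameter}\label{sec:param}

One could try to avoid Theorem \ref{th:main} by letting the functions vary with $s$, for example by smoothing the gap function less and less as $s\to0$.
If the second derivatives stay continuous up to $s=0$, this saves just one inequality.

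\begin{definition}\label{def:param}
Let $c:U\times[0,s_0]\to\R^m$ be such that $c$, $\nabla_zc$ and $\nabla_{zz}c$ are continuous.
We call $c$ a \textit{parameterized $C^2$ reformulation of order $2$} at $\bar z$ if there is $R>0$ such that, for all $s\in(0,s_0]$,
\begin{itemize}
\item $c(z,s)\ge0$ for all $z\in S\cap U$;
\item $\dist(z,S)\le R\sqrt s$ for all $z\in E\cap U$ with $c(z,s)+s\one\ge0$. \hfill\IEEEQEDopen
\end{itemize}
\end{definition}

The system $c(z,0)\ge0$ is not required to describe $S$.

\begin{theorem}\label{th:param}
Under Assumption \ref{as:licq}, every parameterized $C^2$ reformulation of order $2$ at $\bar z$ has size $m\ge2r$. \hfill\IEEEQEDopen
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix \ref{app:param}.
\end{IEEEproof}

\begin{example}\label{ex:lf}
With $\delta=\sqrt s$, the Lin--Fukushima relaxation \cite{linfuku} of $\Gamma_r$ has the $2r$ rows
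\begin{equation*}
\delta^2-\lambda_i\eta_i,\qquad \lambda_i\eta_i+\delta(\lambda_i+\eta_i).
\end{equation*}
They are nonnegative on $\Gamma_r$.
Suppose that both rows of pair $i$ are at least $-\delta^2$, and let $w=\max(|\lambda_i|,|\eta_i|)$.
Then $\lambda_i+\eta_i\ge-3\delta$ and $|\lambda_i\eta_i|\le2\delta^2+2\delta w$.
The second inequality forces $\min(|\lambda_i|,|\eta_i|)\le3\delta$, so $|\min(\lambda_i,\eta_i)|\le6\delta$.
By (\ref{eq:dist}), this relaxation attains the bound of Theorem \ref{th:param}. \hfill\IEEEQEDopen
\end{example}

\section{An optimal control example}\label{sec:example}

The linear complementarity system in Section V of \cite{linohtsuka} has one pair $0\le\lambda\perp\eta\ge0$, with $\eta=-x_1+5x_2+6u+\lambda$.
We discretize it by the implicit Euler method with the step $\Delta t=5\times10^{-4}$ used there, which gives $N=2000$ stages.
Eliminating $u$ leaves the state matrix
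\begin{equation*}
\bar A=\begin{bmatrix}5&-6\\7/3&37/3\end{bmatrix},
\end{equation*}
and $I-\Delta t\bar A$ is invertible.
Hence the stage values of $(\lambda,\eta)$ are affine coordinates on the set $E$ defined by the equality constraints.
In these coordinates the feasible set is $\Gamma_N$, and Assumption \ref{as:licq} holds at the origin with $r=2000$.

The D-gap and primal gap reformulations have $2000$ and $4000$ inequalities, respectively, and both have order $2$.
By Theorem \ref{th:main}, the least size of a $C^2$ reformulation of order $2$ is $4001$, even if it is designed for this problem and couples the stages.
By Theorem \ref{th:param} and Example \ref{ex:lf}, dependence on $s$ reduces this to exactly $4000$.
By Theorem \ref{th:small}, no $C^\infty$ description with $2000$ inequalities has a H\"older error bound.

\begin{remark}
These bounds concern reformulations that are valid near the biactive point, as any reformulation of the whole feasible set must be.
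A particular solver may never visit that point, and we make no claim about running times. \hfill\IEEEQEDopen
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The small size of the gap-constraint-based reformulations depends on their discontinuous second derivatives.
For $r$ complementarity constraints in the original variables, square-root accuracy takes one $SC^1$ inequality, but exactly $2r+1$ inequalities of class $C^2$, or $2r$ in the parameterized class.
We have not determined the best exponent for $LC^2$ systems of size between $r+2$ and $2r$.
It lies between $1/3$ and $5/11$, and we do not claim that $5/11$ is sharp.

\appendix

\subsection{Two auxiliary lemmas}

The first lemma is the standard leading-monomial argument behind lower bounds for the stability index in real algebraic geometry \cite{abr}.
Fix $w_1,\dots,w_r\in(1,2)$ that are linearly independent over $\mathbb{Q}$, and put $\lambda(t)=(t^{w_1},\dots,t^{w_r})$.
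For $\varepsilon\in\{\pm1\}^r$, let $\varepsilon\lambda$ be the componentwise product.

\begin{lemma}\label{lem:sign}
The following statements hold as $t\to\infty$.
\begin{enumerate}
\item A nonzero rational function is eventually defined and nonzero at $\varepsilon\lambda(t)$, for every $\varepsilon$.
\item For any family of fewer than $r$ rational functions, there is $\varepsilon\ne\one$ such that each of them eventually has the same sign at $\varepsilon\lambda(t)$ as at $\lambda(t)$.
\item If $f$ is rational and $f(\lambda(t))$ is bounded along a sequence $t\to\infty$, then $f(\varepsilon\lambda(t))-f(\lambda(t))\to0$.
\item For fixed $C\ge1$, a nonzero polynomial eventually has no zero $\xi$ with $\lambda(t)/C\le\xi\le\lambda(t)$. \hfill\IEEEQEDopen
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Distinct monomials grow along $\lambda(t)$ with distinct powers of $t$.
So one term of a nonzero polynomial dominates, even after the coordinates are changed by signs or by factors in $[1/C,1]$.
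This proves 4).
It also gives, for each nonzero rational $f$, a number $a\ne0$ and a vector $\beta\in\mathbb{Z}^r$ with
\begin{equation*}
f(\varepsilon\lambda(t))=a\,\varepsilon^\beta\,t^{w^T\beta}(1+o(1))\quad\text{for all }\varepsilon .
\end{equation*}
This proves 1).
For 2), fewer than $r$ homomorphisms $\varepsilon\mapsto\varepsilon^\beta$ from $\{\pm1\}^r$ to $\{\pm1\}$ have a nontrivial common kernel.
For 3), boundedness gives $w^T\beta<0$ or $\beta=0$.
\end{IEEEproof}

The second lemma is the main step.
Let $0<\rho<1/r$, and let $V_\rho$ be the convex hull of the points $e_i-\rho\one$, $i=1,\dots,r$.
We use the Borsuk--Ulam theorem \cite{matousek} in the following form.
A continuous map from the boundary of an $(n+1)$-dimensional box to $\R^k$, $k\le n$, takes equal values at two points that are symmetric about the center.

\begin{lemma}\label{lem:bu}
Let $A_1,\dots,A_k\in\R^{r\times r}$ be Metzler.
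Let $\Lambda\subset\R^r$ be a box in which $n\ge0$ coordinates range over $[\rho,1]$ and the others are positive constants.
Suppose that, for every $\lambda\in\Lambda$,
\begin{itemize}
\item[(a)] no $v\in V_\rho$ satisfies $v^TA_j\lambda\ge0$ for all $j$;
\item[(b)] no $v\in\R^r$ satisfies $v^TA_j\lambda>0$ for all $j$.
\end{itemize}
Then $k\ge n+1$. \hfill\IEEEQEDopen
\end{lemma}
\begin{IEEEproof}
By (a), $k\ge1$.
Put $M(\mu)=-\sum_j\mu_jA_j$ and fix $\lambda\in\Lambda$.
By (a) and the minimax theorem, there is $\mu\ge0$ such that $y=M(\mu)\lambda$ satisfies $v^Ty>0$ on $V_\rho$.
Thus $y_i>\rho\one^Ty$ for all $i$.
Summing gives $\one^Ty>0$, because $r\rho<1$.
We scale $\mu$ so that $\one^Ty$ is slightly less than one, and obtain
\begin{equation}\label{eq:window}
\rho\one<M(\mu)\lambda<\one .
\end{equation}
This condition is open in $\lambda$ and convex in $\mu$.
A partition of unity therefore gives a continuous $\mu:\Lambda\to\R^k_+$ satisfying it.
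By compactness, it holds with a uniform margin $\epsilon>0$.

Choose $D>\max_\Lambda\one^T\mu(\lambda)$.
By (b) and Gordan's theorem, for each $\lambda$ there is $\nu\ge0$ with $\one^T\nu=D$ and $M(\nu)\lambda=0$.
A second partition of unity gives a continuous $\nu:\Lambda\to\R^k_+$ with $\one^T\nu(\lambda)=D$ and $\|M(\nu(\lambda))\lambda\|_\infty<\epsilon$.
Define
\begin{equation*}
\Theta(\lambda,t)=\mu(\lambda)+t\nu(\lambda),\qquad(\lambda,t)\in\Lambda\times[0,1].
\end{equation*}
Each $\Theta(\lambda,t)$ is nonnegative and satisfies (\ref{eq:window}) at $\lambda$.

Suppose that $k\le n$.
Then $\Theta(\lambda,t)=\Theta(\lambda',t')$ for two symmetric boundary points.
We cannot have $\{t,t'\}=\{0,1\}$, since $\one^T\Theta<D$ at $t=0$ and $\one^T\Theta\ge D$ at $t=1$.
So, after exchanging the two points if necessary, some coordinate equals $\rho$ in $\lambda$ and $1$ in $\lambda'$.

Let $M=M(\Theta(\lambda,t))$ and $\alpha=\max_i\lambda'_i/\lambda_i\ge1/\rho$, with the maximum attained at $i$.
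The vector $\alpha\lambda-\lambda'$ is nonnegative, and its $i$-th entry is zero.
The off-diagonal entries of $M$ are nonpositive, so $(M(\alpha\lambda-\lambda'))_i\le0$.
With (\ref{eq:window}) this gives
\begin{equation*}
1\le\alpha\rho<\alpha(M\lambda)_i\le(M\lambda')_i<1,
\end{equation*}
a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{IEEEproof}
By Lemma \ref{lem:reduce}, we may take $S=\Gamma_r$ and $\bar z=0$.
After shrinking $U$, we may delete the rows with $c_j(0)>0$.
Call a row \textit{linear} if $\nabla c_j(0)\ne0$, and let $q_j$ be its linear Taylor term.
Otherwise call it \textit{quadratic}, and let $q_j$ be its quadratic Taylor term, which may be zero.
By (\ref{eq:valid}), $q_j\ge0$ on $\Gamma_r$.
In particular, a linear $q_j$ has nonnegative coefficients.

Put $a_j(\lambda)=q_j(\lambda,0)$ and divide the rows into three classes:
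\begin{itemize}
\item $\mathcal N$: $a_j$ takes a negative value on $\R^r$;
\item $\mathcal P$: $a_j$ is a nonzero positive semidefinite quadratic form;
\item $\mathcal Z$: $a_j$ is identically zero.
\end{itemize}
We show that $|\mathcal N|\ge r$ and $|\mathcal P|+|\mathcal Z|\ge r+1$.

For a quadratic row in $\mathcal Z$, write $q_j(\lambda,v)=v^TA_j\lambda+B_j(v)$.
Since $(0,v)\in\Gamma_r$ for $v\ge0$, we have $B_j\ge0$ on $\R^r_+$.
Since $(e_l,te_i)\in\Gamma_r$ for $i\ne l$ and $t>0$, letting $t\downarrow0$ shows that $A_j$ is Metzler.
For a linear row in $\mathcal Z$, we have $q_j(\lambda,v)=b_j^Tv$ with $0\ne b_j\ge0$, and we put $A_j=b_j\one^T$.
This matrix is also Metzler, and $v^TA_j\lambda$ has the sign of $b_j^Tv$ when $\lambda>0$.

\textit{Step 1: $|\mathcal N|\ge r$.}
Let $\lambda\in\R^r$ satisfy $a_j(\lambda)>0$ for all $j\in\mathcal N\cup\mathcal P$.
Consider $z_\tau=(\tau\lambda,L\tau^2\one)$ as $\tau\downarrow0$.
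The rows in $\mathcal N\cup\mathcal P$ are positive at $z_\tau$.
So are the linear rows in $\mathcal Z$, if the constant $L$ is large enough.
The quadratic rows in $\mathcal Z$ are $o(\tau^2)$, and they are $O(\tau^3)$ if $c$ is $LC^2$.
Under either hypothesis, $\viol(z_\tau)=o(\tau^p)$.
Then (\ref{eq:eb}) gives $\dist(z_\tau,\Gamma_r)=o(\tau)$, and so $\lambda\ge0$.

If $|\mathcal N|<r$, Lemma \ref{lem:sign} gives $\varepsilon\ne\one$ with $a_j(\varepsilon\lambda(t))>0$ for all $j\in\mathcal N$ and large $t$.
The forms in $\mathcal P$ are nonnegative and eventually nonzero at these points.
Hence $\varepsilon\lambda(t)\ge0$, which is false.

\textit{Step 2: a box on which the rows outside $\mathcal Z$ are positive.}
For each $j\in\mathcal P$, select a coordinate whose square has a positive coefficient in $a_j$.
Let $I$ be the set of selected coordinates, so that $|I|\le|\mathcal P|$.
A generic vector $\lambda^0$ that is positive on $I$ and zero elsewhere has $a_j(\lambda^0)>0$ for all $j\in\mathcal P$.
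Scale it so that $\lambda^0_i\ge1$ on $I$ and $a_j(\lambda^0+x)\ge1$ for all $x\in[0,1]^r$ and $j\in\mathcal P$.
Put
\begin{equation*}
\Lambda=\{\lambda\mid\lambda_i=\lambda_i^0\ (i\in I),\ \ \rho\le\lambda_i\le1\ (i\notin I)\}.
\end{equation*}
There is $\kappa_0>0$, independent of $\rho$, such that
\begin{equation}\label{eq:alow}
a_j(\lambda)\ge\kappa_0\rho^2\qquad\forall\lambda\in\Lambda,\ j\in\mathcal N\cup\mathcal P .
\end{equation}
This is clear for $\mathcal P$ and for the linear rows in $\mathcal N$.
For a quadratic row in $\mathcal N$, choose $d$ with $\|d\|_\infty=1$ and $a_j(d)<0$.
Then $\lambda\pm\rho d\ge0$, and averaging $a_j$ over these two points gives $a_j(\lambda)+\rho^2a_j(d)\ge0$.

\textit{Step 3: the matrices $A_j$, $j\in\mathcal Z$, satisfy condition (a) of Lemma \ref{lem:bu} for small $\rho$.}
Suppose that, for arbitrarily small $\rho$, there are $\lambda\in\Lambda$ and $v\in V_\rho$ with $v^TA_j\lambda\ge0$ for all $j\in\mathcal Z$.
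Let $C_0$, independent of $\rho$, bound $\|(\lambda,y)\|_2$ for $\lambda\in\Lambda$ and $\|y\|_\infty\le2$.
Choose $\tau\in(0,\rho^3]$ such that
\begin{equation}\label{eq:hess}
\|\nabla^2c_j(z)-\nabla^2c_j(0)\|=O(\rho^3)\quad\text{for }\|z\|_2\le C_0\tau .
\end{equation}
If $c$ is $C^2$, every sufficiently small $\tau$ will do.
If $c$ is $LC^2$, we take $\tau=\rho^3$.
With constants $\theta\in(0,1]$ and $L>0$ fixed below, put
\begin{equation*}
\sigma=\theta\rho^2,\qquad y=v+L\tau\one,\qquad z=\tau(\lambda,\sigma y).
\end{equation*}
For small $\rho$ we have $\|y\|_\infty\le2$.
The constants in the following estimates do not depend on $\rho,\tau,\lambda,v$.

For $j\in\mathcal N\cup\mathcal P$, Taylor's formula gives
\begin{equation*}
c_j(z)=\tau^{\deg q_j}\big(a_j(\lambda)+O(\sigma)+O(\rho^3)\big).
\end{equation*}
By (\ref{eq:alow}), we can fix $\theta$ so that this is positive for small $\rho$.

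For $j\in\mathcal Z$, we use $c_j(\tau\lambda,0)\ge0$ and integrate the gradient along the segment from $(\tau\lambda,0)$ to $z$.
For a linear row this gives
\begin{equation*}
c_j(z)\ge\tau\sigma(b_j^Ty-C\tau)\ge\tau^2\sigma(Lb_j^T\one-C),
\end{equation*}
with $C$ independent of $L$.
We fix $L$ so that the right side is nonnegative.
For a quadratic row, (\ref{eq:hess}) gives
\begin{equation*}
c_j(z)\ge\tau^2\big(\sigma\,y^TA_j\lambda+\sigma^2B_j(y)-O(\sigma\rho^3)\big).
\end{equation*}
Here $y^TA_j\lambda\ge-O(\tau)$ by the choice of $v$.
Also $B_j(y)\ge-O(\rho)$, because $y+\rho\one\ge0$.
Altogether,
\begin{equation*}
\viol(z)=O(\tau^2\rho^5).
\end{equation*}

On the other hand, some $y_i$ is at least $1/r-\rho\ge1/(2r)$, and $\lambda_i\ge\rho\ge\sigma$.
By (\ref{eq:dist}),
\begin{equation*}
\dist(z,\Gamma_r)\ge\theta\tau\rho^2/(2r).
\end{equation*}
If $p=2$, then $\viol(z)/\dist(z,\Gamma_r)^p=O(\rho)$.
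If $c$ is $LC^2$, then $\tau=\rho^3$ and this ratio is $O(\rho^{11-5p})$.
Under either hypothesis it tends to zero, which contradicts (\ref{eq:eb}).

\textit{Step 4: condition (b) and conclusion.}
Suppose that $\lambda\in\Lambda$ and $v^TA_j\lambda>0$ for all $j\in\mathcal Z$.
Together with (\ref{eq:alow}), this makes every $q_j$ positive at $(\lambda,\sigma v)$ for small $\sigma>0$, and hence on an open set.
For each $z$ in that set, $c(\tau z)>0$ for small $\tau>0$, so $z\in\Gamma_r$ by (\ref{eq:eb}).
This is impossible, because $\Gamma_r$ has empty interior.

Lemma \ref{lem:bu} now gives $|\mathcal Z|\ge r-|I|+1\ge r-|\mathcal P|+1$.
With Step 1, $m\ge2r+1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:small}}\label{app:small}

\begin{IEEEproof}
We again take $S=\Gamma_r$ and $\bar z=0$.
Let $c$ be $LC^k$ with $p<k+1$.
We show that $m\ge r+1$ for every $k$, and that $m\ge r+2$ for $k\in\{2,3\}$.
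Both statements follow from this.
The induction over faces follows \cite{gh}.

Let $e$ be a unit coordinate vector of $\R^{2r}$.
By (\ref{eq:eb}), some row satisfies $c_j(-te)\le-\kappa t^p$ along a sequence $t\downarrow0$, while $c_j(te)\ge0$ for small $t>0$.
So the Taylor polynomial of degree $k$ of $t\mapsto c_j(te)$ is nonzero, and its lowest term has odd degree and a positive coefficient.
We say that this row is \textit{odd} on the axis.
It is positive at $te$ for small $t>0$.

If $r\ge2$, fix $\lambda_r$ at such a value $t$, fix $\eta_r=0$, and delete a row that is odd on the $\lambda_r$-axis.
The remaining rows form an $LC^k$ reformulation of $\Gamma_{r-1}$ at the origin of order $p$.
It therefore suffices to treat $r=1$.

Let $c_1$ be odd on the $\lambda$-axis.
It is positive near $(t,0)$, so a second row is needed and $m\ge2$.

Now suppose that $m=2$ and $k\in\{2,3\}$.
Let $P_1,P_2$ be the Taylor polynomials of degree $k$ at the origin.
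Near $(t,0)$, the row $c_2$ is negative off $\Gamma_1$ and nonnegative on it.
So $c_2$ and $\nabla c_2$ vanish at $(t,0)$ for all small $t>0$, and $\eta^2$ divides $P_2$.
Likewise, if one row is odd on the $\eta$-axis, then $\lambda^2$ divides the polynomial of the other row.
There are two cases.

If $c_1$ is odd on the $\eta$-axis, then $\lambda^2\eta^2$ divides $P_2$, so $P_2=0$.
Let $q$ be the lowest nonzero homogeneous part of $P_1$.
If $q(z)>0$ for some $z$, we may choose $z\notin\Gamma_1$.
Then $\viol(\tau z)=O(\tau^{k+1})$, contrary to (\ref{eq:eb}).
Hence $q\le0$ everywhere.
As $q\ge0$ on $\Gamma_1$, both $q$ and $\nabla q$ vanish there.
So $\lambda^2\eta^2$ divides $q$, which contradicts $\deg q\le3$.

If $c_2$ is odd on the $\eta$-axis, then $P_1=\lambda^2l_1$ and $P_2=\eta^2l_2$ with affine $l_1,l_2$.
Oddness gives $l_1(0)=l_2(0)=0$.
The cone $\{l_1\ge0,\ l_2\ge0\}$ has nonempty interior or contains a line, so it contains a point $z\notin\Gamma_1$.
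Again $\viol(\tau z)=O(\tau^{k+1})$, contrary to (\ref{eq:eb}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:param}}\label{app:param}

A row that depends on $s$ can restrict $\lambda$ and $\eta$ at once, as the second row in Example \ref{ex:lf} does.
The classes of Appendix \ref{app:main} are therefore replaced by the basic and nonbasic rows of a linear program.

\begin{IEEEproof}
By Lemma \ref{lem:reduce}, we may take $S=\Gamma_r$ and $\bar z=0$.

\textit{Step 1: a polynomial limit.}
The function $z\mapsto1+\delta^{-2}c_j(\delta z,\delta^2)$ differs from its second-order Taylor polynomial $P_{j,\delta}$ at the origin by $o(1)$ as $\delta\downarrow0$, uniformly on bounded sets.
The quadratic coefficients of $P_{j,\delta}$ are bounded.
Along a suitable sequence $\delta\downarrow0$, each row is of one of two types.
\begin{itemize}
\item Type Q: $P_{j,\delta}$ converges to a polynomial $q_j$ of degree at most two, and $q_j\ge1$ on $\Gamma_r$.
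\item Type A: $\|P_{j,\delta}\|\to\infty$, and $P_{j,\delta}/\|P_{j,\delta}\|$ converges to a nonzero affine function $q_j$.
It is nonnegative on $\Gamma_r$, so all its coefficients are nonnegative.
\end{itemize}
If all $q_j(z)$ are positive, then eventually $c(\delta z,\delta^2)+\delta^2\one>0$, and hence $\dist(z,\Gamma_r)\le R$.
This conclusion remains true when the rows of type A are only nonnegative at $z$.
To see this, replace $z$ by $z+\tau\one$ and let $\tau\downarrow0$.

\textit{Step 2: constraints that are affine in $v$.}
Put $\ell_j(\lambda,v)=q_j(\lambda,v)$ for type A, and $\ell_j(\lambda,v)=q_j(\lambda,v)-q_j(0,v)$ for type Q.
Then
\begin{equation*}
\ell_j(\lambda,v)=\alpha_j(\lambda)+v^T(b_j+A_j\lambda),
\end{equation*}
where $A_j=0$ and $b_j\ge0$ for type A, and $b_j=0$ for type Q.
We have $\alpha_j(\lambda(t))\ge0$ for large $t$.
This is clear for type A.
For type Q, $\alpha_j$ has no constant term and is bounded below on $\R^r_+$, so it is zero or tends to $+\infty$ along $\lambda(t)$.

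By compactness, there is $\theta>0$ such that $q_j(0,v)>0$ on $V=[-2\theta,R+1]^r$ for all rows of type Q.
By Step 1, for every $\lambda\in\R^r$,
\begin{equation}\label{eq:imp}
v\in V,\ \ \ell(\lambda,v)\ge0\ \Longrightarrow\ \dist((\lambda,v),\Gamma_r)\le R .
\end{equation}

\textit{Step 3: an optimal basis.}
For large $t$, consider
\begin{equation*}
\max_v\ \one^Tv\quad\text{s.t.}\quad\ell(\lambda(t),v)\ge0,\quad v\ge-\theta\one .
\end{equation*}
The point $v=0$ is feasible.
Every feasible point satisfies $v\le R\one$.
Otherwise, scaling it toward zero would give a feasible point of $V$ with an entry above $R$, contrary to (\ref{eq:imp}) and (\ref{eq:dist}).

The program thus has an optimal vertex $v^*$ with an optimal basis.
That is, there are sets $T$ of rows and $I$ of bounds, with $|T|+|I|=r$, which are active at $v^*$ and have independent gradients, and there are multipliers $\mu,\nu\ge0$ with
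\begin{equation*}
\one+\sum_{j\in T}\mu_j(b_j+A_j\lambda(t))+\sum_{i\in I}\nu_ie_i=0 .
\end{equation*}
We restrict $t$ to a sequence tending to infinity on which $T$ and $I$ are constant.
Taking the inner product with $v^*$ gives
\begin{equation*}
\sum_{j\in T}\mu_j\alpha_j(\lambda(t))+\theta\sum_{i\in I}\nu_i=\one^Tv^*\le rR ,
\end{equation*}
so $\nu_i\le rR/\theta$.
Put $M(\mu)=-\sum_{j\in T}\mu_jA_j$, $b(\mu)=\sum_{j\in T}\mu_jb_j$ and $C=1+rR/\theta$.
Since $b(\mu)\ge0$, we obtain
\begin{equation}\label{eq:sandwich}
b(\mu)+\one\le M(\mu)\lambda(t)\le C\,(b(\mu)+\one).
\end{equation}

\textit{Step 4: $|T|=r$.}
If $\alpha_j$ has a quadratic term, then $\alpha_j(\lambda(t))$ grows faster than $t^2$, while $A_j\lambda(t)=o(t^2)$.
Such a row cannot be active at the bounded points $v^*$.
So for $j\in T$, the quadratic part of $q_j$ has the form $v^TA_j\lambda+B_j(v)$.
This part is nonnegative on the cone $\Gamma_r$, because $q_j$ is bounded below there.
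As in Appendix \ref{app:main}, $A_j$ is Metzler.

A matrix with nonpositive off-diagonal entries that maps some positive vector to a positive vector has a nonnegative inverse (Chapter 6, \cite{bp}).
By (\ref{eq:sandwich}), this applies to $M(\mu)$.
Hence $\xi(\mu)=M(\mu)^{-1}(b(\mu)+\one)$ satisfies
\begin{equation*}
\lambda(t)/C\le\xi(\mu)\le\lambda(t).
\end{equation*}
The $r$ entries of $\xi$ are fixed rational functions of $|T|$ variables.
If $|T|<r$, they are algebraically dependent.
Then one nonzero polynomial vanishes at all the points $\xi(\mu)$, contrary to statement 4) of Lemma \ref{lem:sign}.
Thus $|T|=r$ and $I$ is empty.

\textit{Step 5: at least $r$ rows lie outside $T$.}
The equations $\ell_j(\lambda,v)=0$, $j\in T$, define a rational map $v(\lambda)$.
Along our sequence, $v(\lambda(t))=v^*\in[-\theta,R]^r$, and the rational functions $f_j(\lambda)=\ell_j(\lambda,v(\lambda))$, $j\notin T$, are nonnegative at $\lambda(t)$.

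Suppose that there are fewer than $r$ of them.
By statements 1)--3) of Lemma \ref{lem:sign}, there is $\varepsilon\ne\one$ such that, for large $t$ in the sequence, $v(\varepsilon\lambda(t))$ is defined and lies in $V$, and all $f_j(\varepsilon\lambda(t))$ are nonnegative.
By (\ref{eq:imp}), the point $(\varepsilon\lambda(t),v(\varepsilon\lambda(t)))$ is within distance $R$ of $\Gamma_r$.
But one of its coordinates tends to $-\infty$.
This contradiction shows that $m\ge2r$.
\end{IEEEproof}

\end{document}
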